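# How much noise diversity makes Adaptive Multi-View ICA robust? Thresholds at low noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive multiView ICA (AVICA) learns one noise level per view and per source while keeping the source density fixed. The true unmixing matrices were claimed to remain a local minimum of its loss, up to scaling, when that density is wrong. We show that this claim fails at every noise level and for every number of views. We then ask how much diversity between the noise levels of the sources repairs it.

Our answers concern the population loss with at least three views, relative noise precisions bounded below, and sufficiently small noise. Over log-concave super-Gaussian working densities, we find the exact threshold for local optimality uniformly in the source laws. Global optimality is governed by a quantity $\Delta$, twice a Bhattacharyya distance between noise profiles. Over the same class, the threshold is exactly $\log 2$ for two symmetric sources. For $k$ symmetric sources it is of order $\log k$ in the worst case. The Laplace density gives these lower bounds. For the Gaussian mixture used by AVICA, $\Delta\ge 3/2$ suffices for every $k$ and all centered unit-variance sources, while a value of about $0.07$ is necessary.

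## 1 Introduction

Group independent component analysis (ICA) looks for sources that several views have in common, such as brain responses shared by the subjects of a study. A likelihood for this problem needs a source density, and the true density is unknown. Guarantees that survive a wrong choice are therefore important.

Richard et al. (2021a) proposed AVICA, in which Gaussian noise is added to the sources and its variances are learned. The same likelihood underlies ShICA-ML (Richard et al., 2021b), which has since been used for causal discovery (Heurtebise et al., 2025). Proposition 2 of the AVICA paper asserts that, for any true source density, some rescaling of the true unmixing matrices is a local minimum of the loss. Its proof optimizes the scalings and the noise levels. It does not examine directions that mix two sources.

There is still a reason to expect some robustness. Two sources whose noise varies differently across views can be identified from covariances alone (Richard et al., 2021b). This information competes with the pull of a wrong density, and identifiability does not say which one wins.

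In this paper, we give a counterexample to the robustness claim and then quantify this competition. The table lists our thresholds in terms of two diversity measures, $D$ and $\Delta$, defined in Section 2.3. They hold for the population loss, with $m\ge3$ views, the precision constraint of AVICA and small enough noise. "Admissible" means log-concave and super-Gaussian.

| Working density | Sources | Optimality | Guaranteed if | Counterexamples with |
|---|---|---|---|---|
| admissible | arbitrary | local | $D>1$ | $D<1$ |
| admissible | $2$, symmetric | global | $\Delta>\log2$ | $\Delta<\log 2$ |
| admissible | $k$, symmetric | global | $\Delta>\frac12\log(2ek)$ | $\Delta\ge\frac2{45}\log k-\frac14$, $k\ge147$ |
| AVICA's mixture | arbitrary | global | $\Delta\ge3/2$ | $\Delta<0.07$ |

The guarantees give exact separation at positive noise. The third line shows that no fixed amount of pairwise diversity protects the Laplace density, although it does protect AVICA's mixture.

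## 2 Robustness of AVICA

**Notation** We write $|B|$ for the absolute determinant of a matrix $B$ and $B_j$ for its $j$-th row. Superscripts index views and subscripts index sources. A *binary* variable is uniform on $\{-1,1\}$. The letters $c,C$ denote positive constants that may change between lines.

### 2.1 Model and population loss

There are $m$ views of $k\ge2$ sources:

$$
x^i=A^i(s+n^i),\qquad n^i_a\sim\mathcal N(0,\varepsilon v^i_a),\qquad v^i_a=\frac{\sigma_a^2}{m(\lambda^i_a)^2},\qquad\sum_{i}(\lambda^i_a)^2=1 .
$$

The matrices $A^i$ are invertible, and all the variables $s_a,n^i_a$ are independent. The sources are centered with unit variance and otherwise arbitrary. The $(\lambda^i_a)^2$ are the *relative precisions*, the $\sigma_a$ are the *global levels*, and $\varepsilon>0$ scales all the noise at once.

AVICA fits unmixing matrices $W^i$ and noise variances $\varepsilon t^i_j$, using a *working density* $\delta=e^{-\phi}$ for the sources. Set

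$$
B^i=W^iA^i,\qquad w^i_j=\frac{1/t^i_j}{\sum_l1/t^l_j},\qquad\tau_j=\frac{\varepsilon}{\sum_l1/t^l_j}.
$$

Following Richard et al. (2021a), we fix $\mu>0$ and constrain the fitted relative precisions by

$$
w^i_j\ge\mu^2\quad\text{for all }i,j. \tag{H}
$$

The true relative precisions are assumed to satisfy the same bound. We write $\mathcal L_\varepsilon$ for the expected negative log-likelihood on this parameter set (Appendix A.1).

A parameter is *separating* if $B^i=\Gamma^i\Pi$ for diagonal matrices $\Gamma^i$ and one permutation matrix $\Pi$. A *best separating parameter* minimizes $\mathcal L_\varepsilon$ among the separating ones.

We call $\delta$ *admissible* if $\phi$ is finite, even and convex, and $x\mapsto\phi(\sqrt x)$ is concave. The Laplace, logistic and hyperbolic secant densities are admissible. So is the mixture that enters the AVICA likelihood (Appendix A.2),

$$
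\delta_{\rm AV}=\tfrac12\mathcal N(0,\tfrac12)+\tfrac12\mathcal N(0,\tfrac32).
$$

### 2.2 Failure without noise diversity

**Proposition 1 (No separating local minimum).** *Let $\delta$ be an admissible, non-Gaussian mixture of centered Gaussians, for example $\delta_{\rm AV}$. Let $m\ge2$ and $\varepsilon>0$ be arbitrary. Suppose that $v^i_1=v^i_2$ for all $i$, and that $s_1$ and $s_2$ both have the law*

$$\tfrac12\mathcal N(-\gamma,1-\gamma^2)+\tfrac12\mathcal N(\gamma,1-\gamma^2),\qquad 0<\gamma\le1 .$$

*Then no separating parameter at which (H) is strict is a local minimum of $\mathcal L_\varepsilon$.*

For $\gamma<1$ these sources have a smooth non-Gaussian density. Proposition 2 of Richard et al. (2021a) asserts the existence of exactly such an interior minimum, so it is false. The proof is in Appendix B.1.

### 2.3 Two measures of noise diversity

From now on $m\ge3$. For $t\in(0,\infty)^m$, let

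$$
K(t)=\operatorname{diag}(t^1,\dots,t^{m-1})+t^m\mathbf 1\mathbf 1^\top,\qquad\det K(t)=\prod_it^i\,\sum_i\frac1{t^i}.
$$

This is the covariance of the differences $(n^i-n^m)_{i<m}$ when the $n^i$ are independent with variances $t^i$. The map $K$ is linear and injective. With $K_a=K(v_a)$, define

$$
T_{ab}=\operatorname{tr}(K_a^{-1}K_b)=\sum_i\big(1-(\lambda^i_a)^2\big)\frac{v^i_b}{v^i_a},\qquad D_{ab}=\sqrt{T_{ab}T_{ba}}-(m-1),
$$

$$
\Delta_{ab}=\min_{\rho>0}\ \log\frac{\det\frac12(\rho K_a+\rho^{-1}K_b)}{\sqrt{\det K_a\,\det K_b}}.
$$

Thus $\Delta_{ab}$ is twice the Bhattacharyya distance between $\mathcal N(0,K_a)$ and $\mathcal N(0,K_b)$ after the best rescaling. We put $D=\min_{a\ne b}D_{ab}$ and $\Delta=\min_{a\ne b}\Delta_{ab}$.

If $e^{2x_1},\dots,e^{2x_{m-1}}$ are the eigenvalues of $K_a^{-1}K_b$, then

$$
D_{ab}=\min_y\sum_l\big[\cosh(2x_l-2y)-1\big],\qquad\Delta_{ab}=\min_y\sum_l\log\cosh(x_l-y).
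$$

Both quantities depend only on the relative precisions of the two sources, and vanish exactly when these coincide. Since $\cosh 2x-1\ge4\log\cosh x$, we have $D\ge4\Delta$.

### 2.4 The threshold for local optimality

**Proposition 2 (Local robustness).** *Let $m\ge3$.*

*(a) Suppose $D>1$. For every admissible $\delta$, all source laws and all sufficiently small $\varepsilon$, best separating parameters exist and are local minima of $\mathcal L_\varepsilon$. They satisfy (H) strictly if the true precisions do.*

*(b) Suppose $D_{12}<1$, $\delta$ is the Laplace density, and $s_1,s_2$ are binary. For all sufficiently small $\varepsilon$, no best separating parameter is a local minimum.*

Part (a) restores the conclusion of the original claim at low noise, in particular when $\Delta>1/4$. Part (b) shows that the criterion is exact over the admissible class, for every $k$ and every noise profile, apart from the case $D=1$. See Appendix B.2.

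### 2.5 Global recovery

**Proposition 3 (Global robustness).** *Let $m\ge3$, and assume one of the following.*

*(a) $\delta=\delta_{\rm AV}$ and $\Delta\ge3/2$.*

*(b) $\delta$ is admissible, the sources are symmetric, $k=2$ and $\Delta>\log2$.*

*(c) $\delta$ is admissible, the sources are symmetric and $\Delta>\frac12\log(2ek)$.*

*Then there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, global minimizers of $\mathcal L_\varepsilon$ exist and all of them are separating. In case (a), $\varepsilon_0$ does not depend on the source laws.*

The bound $\varepsilon_0$ comes from a compactness argument. It may depend on $k,m,\mu,\delta$ and $v$.

The proof (Appendix B.3) rescales a candidate matrix until its squared entries are doubly stochastic. Each row then pays a penalty for mixing different noise profiles, and earns a reward from the wrong density. In cases (b) and (c), the reward is bounded with the sharp Khintchine inequality.

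### 2.6 Lower bounds

We say that the likelihood *fails* if, as $\varepsilon\to0$, the matrices $(B^i)_i$ of its global minimizers have no separating limit point. In that case no global minimizer is separating once $\varepsilon$ is small. For independent binary variables $\xi,\xi'$, define

$$
J(U)=\min_{\gamma>0}\big[\mathbb E\phi(\gamma U)-\log\gamma\big],\qquad\Delta_\delta=2J(\xi)-2J\Big(\frac{\xi+\xi'}{\sqrt2}\Big).
$$

**Proposition 4 (Necessary diversity).** *Let $m\ge3$ and let all sources be binary.*

*(a) Let $\delta$ be admissible. For any relative precisions with $\Delta_{12}<\Delta_\delta$, there are global levels for which the likelihood fails. For the Laplace density, $\Delta_\delta=\log2$.*

*(b) Let $\delta$ be the Laplace density, $r\ge1$ an integer, $k\ge12e^{5r/2}$, $m=kr$ and $\mu^2\le1/(2m)$. There are noise levels with $\Delta\ge r/9$ for which the likelihood fails.*

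Part (a) matches Proposition 3(b) for every profile of relative precisions. Part (b), with $r=\lfloor\frac25\log(k/12)\rfloor$, matches Proposition 3(c) up to a constant factor. The proof is in Appendix B.4.

## 3 Related work

In single-view ICA, the stability of the true solution depends on the match between the nonlinearity and the sources (Amari et al., 1997; Cardoso, 1998), and no fixed nonlinearity suits all sources (Mathis and Douglas, 2002). The mechanism of Proposition 1 is the classical failure on sub-Gaussian sources. The proposition shows that learning the noise levels does not remove it. Our concavity condition is the super-Gaussianity condition used by Palmer et al. (2005).

Pham and Cardoso (2001) separate sources from their variance profiles with a Gaussian likelihood. Anderson et al. (2014) give identification conditions and Cramér–Rao bounds for independent vector analysis, combining covariance diversity with non-Gaussianity. The $2\times2$ block computation behind Proposition 2 follows these works. Our addition is its exact worst case over sources and admissible densities, with learned noise levels.

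For MultiViewICA, where the noise level is fixed, Richard et al. (2020) show that rescaled true matrices stay stationary under misspecification. Richard et al. (2021b) prove identifiability from noise diversity and give a second-order algorithm. Recent work studies identifiability from both kinds of information (Ogawa and Matsumoto, 2026) and the sample complexity of multi-environment ICA (Bi et al., 2026). We know of no earlier threshold above which a non-Gaussian multi-view likelihood is globally correct uniformly over the source laws.

Combining Hadamard's inequality with an inequality for sums of independent variables is a standard route to contrast functions (Pham, 2000). Here the second inequality holds only with a deficit, which noise diversity must cover.

## 4 Examples

**Private noisy views** Split $m=kr$ views into groups $G_a$ of size $r$, one per source. Let the noise variance of source $a$ be doubled on $G_a$:

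$$
v^i_a=\nu_a\big(1+\mathbb 1\{i\in G_a\}\big),\qquad\nu_a>0. \tag{1}
$$

The true precisions satisfy (H) when $\mu^2\le1/(2m)$. To compute $\Delta_{ab}$ we may take $\nu_a=\nu_b=1$. The objective is then convex and even in $\log\rho$, so the minimum is at $\rho=1$:

$$
\Delta=r\log\frac98+\log\frac{k-2/3}{k-1/2}. \tag{2}
$$

With $r=14$ we get $\Delta>3/2$ for every $k\ge2$. At low noise, the mixture $\delta_{\rm AV}$ therefore separates any number of arbitrary sources in this design. For the Laplace density no fixed $r$ is enough, because Proposition 4(b) is proved on this same design.

The reason is that adding a smaller binary signal to a binary signal leaves its mean absolute value unchanged. One low-noise source can thus hide in all the other outputs, which increases the determinant at little cost.

**The lower bound for AVICA's mixture** Up to a constant, $\phi_{\rm AV}(x)=x^2/3-\log(1+\sqrt3e^{-2x^2/3})$. The two minimizations defining $\Delta_\delta$ are convex in $\log\gamma$. Numerically, their values are $-0.3243$ at $\gamma^2\approx0.74$ and $-0.3598$ at $\gamma^2\approx1.77$. Hence $\Delta_{\delta_{\rm AV}}\approx0.071$.

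## Conclusion

The AVICA likelihood is not robust to its source density in general. At low noise, enough diversity between the noise profiles makes it robust, both locally and globally. Over admissible densities, we determined the local threshold and the global threshold for two symmetric sources exactly, and the worst-case global threshold for $k$ symmetric sources up to a constant factor.

We did not determine the exact global threshold for $\delta_{\rm AV}$, which lies between about $0.07$ and $3/2$. Guarantees at high noise and for finite samples also remain open.

## A Likelihood

### A.1 The population loss

Let $\delta_\tau=e^{-\phi_\tau}$ be the convolution of $\delta$ with $\mathcal N(0,\tau)$. Put

$$
y^i=W^ix^i,\qquad\tilde s_j=\sum_iw^i_jy^i_j,\qquad\bar B_j=\sum_iw^i_jB^i_j .
$$

Completing the square in the source shows that the fitted density of $(y^i_j)_i$ is

$$
\det\big(2\pi\varepsilon K(t_j)\big)^{-1/2}\exp\Big(-\sum_i\frac{(y^i_j-\tilde s_j)^2}{2\varepsilon t^i_j}\Big)\,\delta_{\tau_j}(\tilde s_j).
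$$

Taking expectations, and choosing the additive constant conveniently, gives

$$
\begin{aligned}
\mathcal L_\varepsilon=-\sum_i\log|B^i|+\sum_j\Big[&\tfrac12\log\det K(t_j)-\tfrac{m-1}2+\sum_i\frac{\|B^i_j-\bar B_j\|^2}{2\varepsilon t^i_j}\\
&+\sum_{i,a}\frac{(1-w^i_j)v^i_a}{2t^i_j}(B^i_{ja})^2+\mathbb E\phi_{\tau_j}(\tilde s_j)\Big].
\end{aligned}\tag{3}
$$

We also use the identity $\sum_i(1-w^i_j)u^i/t^i_j=\operatorname{tr}(K(t_j)^{-1}K(u))$. The loss is unchanged when the outputs $j$ are relabeled, so we take $\Pi=I$ at separating parameters.

### A.2 Working densities

Let $\delta$ be admissible. Convolution preserves log-concavity (Prékopa, 1973), so $\phi_\tau''\ge0$. Also $1-\tau\phi_\tau''>0$, because it equals a posterior variance divided by $\tau$.

On $(0,\infty)$, $\phi'$ is nondecreasing and $\phi'(x)/x$ is nonincreasing. Hence $|\phi'(x)|\le C(1+|x|)$. For a standard Gaussian $g$, the tangent inequality and Jensen's inequality give

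$$
\phi(x)-\tfrac\tau2\phi'(x)^2\le\phi_\tau(x)\le\mathbb E\phi(x+\sqrt\tau g).
$$

Consequently

$$
|\phi_\tau(x)-\phi(x)|\le C\sqrt\tau\,(1+x^2)\qquad(\tau\le1). \tag{4}
$$

Convexity and integrability give $\delta(x)\le Ce^{-c|x|}$. We convolve this bound with the Gaussian when $\tau\le1$. When $\tau>1$, we instead bound the Gaussian density by $C\tau^{-1/2}e^{-c'|x|/\sqrt\tau}$ with $c'<c$. For all $\tau>0$ this yields

$$
\phi_\tau(x)\ge\tfrac12\log(1+\tau)+\frac{c|x|}{\sqrt{1+\tau}}-C. \tag{5}
$$

For $\delta_{\rm AV}$, the explicit form of $\delta_\tau$ gives (5) with $x^2/(3(1+\tau))$ as its middle term.

We next show that, for $\delta_{\rm AV}$,

$$
\tfrac13x^2\le\phi(x)-\phi(0)\le\tfrac56x^2,\qquad\phi''\ge\tfrac1{12}. \tag{6}
$$

Put $q=e^{2x^2/3}/\sqrt3$. Then $\phi'(x)/x=\frac23+\frac4{3(1+q)}$ decreases in $|x|$ and lies in $[\frac23,\frac53]$. This proves the first claim and the concavity of $\phi(\sqrt x)$. Differentiating once more,

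$$
\phi''-\frac1{12}=\frac{4q}{3(1+q)^2}\Big[\frac{7q}{16}+\frac{15}8+\frac{23}{16q}-\log(3q^2)\Big].
$$

Since $\log(3q^2)\le\log75-2+2q/5$, the bracket is at least

$$
\frac{3q}{80}+\frac{23}{16q}+\frac{31}8-\log75\ \ge\ 2\sqrt{69/1280}-0.443>0 .
$$

### A.3 The low-noise limit

For an invertible $B$, let $u_j(B)=\sum_aB_{ja}^2v_a\in(0,\infty)^m$ and

$$
\ell(B)=-m\log|B|+\sum_j\Big[\tfrac12\log\det K(u_j(B))+\mathbb E\phi(B_j\cdot s)\Big].
$$

Minimizing over the scales of the rows replaces each $\mathbb E\phi(B_j\cdot s)$ by $J(B_j\cdot s)$. In particular, the minimum of $\ell$ over diagonal matrices is

$$
\ell^*=\sum_a\big[\tfrac12\log\det K_a+J(s_a)\big].
$$

We write $\mathrm{KL}(K,K')$ for the Kullback–Leibler divergence from $\mathcal N(0,K)$ to $\mathcal N(0,K')$.

**Lemma 1.** *Let $\delta$ be admissible.*

*(i) The parameter $B^i=B$, $t_j=u_j(B)$ satisfies (H). Its loss is $\ell(B)+O(\sqrt\varepsilon)$, locally uniformly in $B$.*

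*(ii) Fix $M$. For small $\varepsilon$, on the set $\{\mathcal L_\varepsilon\le M\}$, the quantities $B^i,(B^i)^{-1},t^i_j,1/t^i_j$ are bounded independently of $\varepsilon$. On this set $B^i=\bar B+O(\sqrt\varepsilon)$ and*

$$
\mathcal L_\varepsilon\ge\ell(\bar B)+\sum_j\mathrm{KL}\big(K(u_j(\bar B)),K(t_j)\big)-O(\sqrt\varepsilon). \tag{7}
$$

*For $\delta_{\rm AV}$, all constants are independent of the source laws.*

*Proof.* Condition (H) reads $\mu^2t^i\le(\sum_l1/t^l)^{-1}$. The right side is concave and homogeneous, so (H) defines a convex cone. This cone contains each $v_a$, and hence each $u_j(B)$.

When $B^i$ and $t$ are bounded, $\tau_j=O(\varepsilon)$ and $\tilde s_j-\bar B_j\cdot s$ has variance $O(\varepsilon)$. By (4) and the bound on $\phi'$,

$$
\mathbb E\phi_{\tau_j}(\tilde s_j)=\mathbb E\phi(\bar B_j\cdot s)+O(\sqrt\varepsilon).
$$

Substituting in (3) gives (i). It also gives (7) once the bounds in (ii) are known, because

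$$
\tfrac12\log\det K(t)+\tfrac12\operatorname{tr}\big(K(t)^{-1}K(u)\big)-\tfrac{m-1}2=\tfrac12\log\det K(u)+\mathrm{KL}(K(u),K(t)).
$$

To prove those bounds, set

$$
N_j=\max_i\|B^i_j\|,\qquad d_j=\max_i\|B^i_j-\bar B_j\|,\qquad z_j=\frac{\varepsilon N_j^2}{\tau_j},\qquad x_j=\frac{N_j}{\sqrt{1+\tau_j}}.
$$

By (H), $\tau_j\le\varepsilon t^i_j\le\tau_j/\mu^2$ and $1-w^i_j\ge\mu^2$. Thus $\det K(t_j)\ge(\tau_j/\varepsilon)^{m-1}$, and the two quadratic terms of row $j$ in (3) sum to at least $c(d_j^2/\tau_j+z_j)$.

Jensen's inequality gives $\mathbb E|\tilde s_j|\ge\max_a|\bar B_{ja}|\,\mathbb E|s_a|$. With (5), this implies

$$
\mathbb E\phi_{\tau_j}(\tilde s_j)\ge\tfrac12\log(1+\tau_j)+\frac{c\|\bar B_j\|}{\sqrt{1+\tau_j}}-C .
$$

For $\delta_{\rm AV}$ we use $\mathbb E\tilde s_j^2\ge\|\bar B_j\|^2$ instead, and the constants do not involve the source laws.

Finally, $x_j\le\|\bar B_j\|/\sqrt{1+\tau_j}+1+d_j^2/\tau_j$. By Hadamard's inequality, $h_i:=\sum_j\log N_j-\log|B^i|\ge0$. Collecting these estimates,

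$$
\mathcal L_\varepsilon\ge\sum_ih_i+\sum_j\Big[cz_j-\tfrac{m-1}2\log z_j+cx_j-\log x_j+c\,\frac{d_j^2}{\tau_j}\Big]-C .
$$

On a sublevel set, $h_i$ and $d_j^2/\tau_j$ are therefore bounded, and $x_j,z_j$ stay in a compact subset of $(0,\infty)$. As $\tau_j/(1+\tau_j)=\varepsilon x_j^2/z_j$, we get $\tau_j\asymp\varepsilon$, $N_j\asymp1$, $d_j=O(\sqrt\varepsilon)$ and $|B^i|\ge c$. ∎

For small $\varepsilon$ the sublevel sets are thus compact, so global minimizers and best separating parameters exist. By (i), both have loss at most $\ell^*+o(1)$. For $\delta_{\rm AV}$ this is uniform over the source laws, since by (6) the minimizers in $J(s_a)$ stay in a fixed compact set.

## B Proofs

### B.1 Proof of Proposition 1

Consider a separating parameter $B^i=\Gamma^i$ at which (H) is strict.

**Case $\bar B_{11}\ne0$.** Replace each $B^i$ by $\Gamma^iR_h$, where $R_h$ rotates the first two coordinates by an angle $h$. Since $v_1=v_2$, the determinants and all second moments are unchanged. Only the terms $\mathbb E\phi_{\tau_j}(\tilde s_j)$ with $j=1,2$ vary.

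Each of them has the form $\mathbb E\phi_\tau(U\cos h\pm U'\sin h)$, where $U$ and $U'$ are independent with the same law. That law is the law of $\alpha\xi+\beta g$, with $\xi$ binary, $g$ standard Gaussian, $\alpha=\gamma\bar B_{jj}$ and $\beta>0$. At $h=0$ the first derivative vanishes, and the second is

$$
\mathbb E\phi_\tau''(U)\,\mathbb EU^2-\mathbb E[U\phi_\tau'(U)]. \tag{8}
$$

If $\alpha=0$, then $U$ is Gaussian and (8) is zero.

Suppose $\alpha\ne0$. The negative log-density of $U$ has derivative $\psi(x)=\big(x-\alpha\tanh(\alpha x/\beta^2)\big)/\beta^2$, so $\psi(x)/x$ strictly increases in $|x|$. On the other hand, $\delta_\tau$ is a non-Gaussian scale mixture. Hence $\phi_\tau'(x)/x$, the posterior mean of its precision, strictly decreases in $|x|$.

Integration by parts gives $\mathbb E\phi_\tau''(U)=\mathbb E[\phi_\tau'(U)\psi(U)]$ and $\mathbb E[U\psi(U)]=1$. Under the law of $U$ reweighted by $x^2$, the two ratios have negative covariance. This says exactly that (8) is negative.

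So the loss has a negative second derivative along the rotation.

**Case $\bar B_{11}=0$.** Set $z^i=y^i_1/\sqrt{\varepsilon t^i_1}$ and $e^i=\sqrt{w^i_1}$. We can move $e$ locally on the unit sphere while keeping $z$ and $\tau_1$ fixed, by rescaling the entries $\Gamma^i_{11}$. Along such a move, the loss equals a constant minus $\mathbb EF(e\cdot z)$, where

$$
F(u)=\tfrac12u^2-\phi_{\tau_1}(\sqrt{\tau_1}\,u),\qquad0<F''\le1 .
$$

Write $z=bs_1+\zeta$, where $b\ne0$ and $\zeta$ is Gaussian with diagonal covariance $\Sigma$. Our assumption means $e\cdot b=0$, so $U=e\cdot z$ is Gaussian and independent of $s_1$.

Suppose the parameter is a local minimum. Then the gradient $\mathbb E[F'(U)z]=\mathbb EF''(U)\,\Sigma e$ is parallel to $e$. Every entry of $e$ is positive, so $\Sigma=dI$ for some $d>0$.

Let $e'=b/\|b\|$. The variable $e'\cdot z$ is independent of $U$ and has variance $d+\|b\|^2$. Along $e\cos h+e'\sin h$, the second derivative of $\mathbb EF$ at $h=0$ is

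$$
(d+\|b\|^2)\,\mathbb EF''(U)-\mathbb E[UF'(U)]=\|b\|^2\,\mathbb EF''(U)>0 .
$$

The loss therefore decreases, which is a contradiction. ∎

### B.2 Proof of Proposition 2

**Lemma 2.** *Let $\delta$ be admissible, $D>1$, and $\Gamma$ diagonal and invertible. There are $\kappa,\varepsilon_1>0$, independent of the source laws, with the following property. Suppose that $\varepsilon<\varepsilon_1$, $\|B^i-\Gamma\|\le\kappa$ and $\|t_j-\Gamma_{jj}^2v_j\|\le\kappa$ for all $i,j$. Then deleting the off-diagonal entries of all the $B^i$ strictly decreases $\mathcal L_\varepsilon$, unless they are already zero.*

*Proof.* Write the off-diagonal part of $B^i$ as $\Gamma Z^i$. This part adds an independent centered variable to $\tilde s_j$. By convexity, it cannot decrease $\mathbb E\phi_{\tau_j}(\tilde s_j)$.

Expanding the other terms of (3), it increases the loss by at least

$$
Q(Z)+\frac c\varepsilon\sum_{i,l}\|Z^i-Z^l\|^2-C\kappa\sum_i\|Z^i\|^2,
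$$

where

$$
Q(Z)=\sum_i\Big[\sum_{j<a}Z^i_{ja}Z^i_{aj}+\frac12\sum_{j\ne a}\big(1-(\lambda^i_j)^2\big)\frac{v^i_a}{v^i_j}(Z^i_{ja})^2\Big].
$$

On the subspace $Z^1=\dots=Z^m=Z$, this form is

$$
\sum_{j<a}\Big[\tfrac12T_{ja}Z_{ja}^2+mZ_{ja}Z_{aj}+\tfrac12T_{aj}Z_{aj}^2\Big]. \tag{9}
$$

It is positive definite there, because $D>1$ means $T_{ja}T_{aj}>m^2$. This subspace is the kernel of the nonnegative form $\sum_{i,l}\|Z^i-Z^l\|^2$. Hence, for small $\varepsilon$, the first two terms together are at least $c\sum_i\|Z^i\|^2$. Choosing $\kappa$ small finishes the proof. ∎

Take any sequence $\varepsilon\to0$ and best separating parameters. Their matrices $\bar B$ are diagonal, so $\ell(\bar B)\ge\ell^*$. The divergences in (7) therefore tend to zero. By Lemma 1 and the injectivity of $K$, along a subsequence

$$
B^i\to\Gamma,\qquad t_j\to\Gamma_{jj}^2v_j \tag{10}
$$

for some invertible diagonal $\Gamma$. It suffices to prove both claims along such subsequences.

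**(a)** Eventually Lemma 2 applies in a neighborhood of the best separating parameter. Every point of that neighborhood has loss at least that of its diagonal part, which is a separating parameter. This proves local minimality. By (10), $w^i_j\to(\lambda^i_j)^2$, which gives the claim about (H).

**(b)** Since $T_{12}T_{21}<m^2$, some $Z$ supported on the entries $(1,2)$ and $(2,1)$ makes (9) negative. Add $h\Gamma Z$ to every $B^i$. The differences $B^i_j-\bar B_j$ do not change.

At $h=0$, the first derivative of the loss is zero. The second derivative is twice (9), plus $o(1)$, plus bounded multiples of $\mathbb E\phi''_{\tau_j}(\tilde s_j)$ for $j=1,2$. We show that these expectations tend to zero.

Rescaling $\delta$ only reparametrizes the model, so take $\delta(x)=\frac12e^{-|x|}$. Let $g_\tau$ be the density of $\mathcal N(0,\tau)$. Then $\delta_\tau''=\delta_\tau-g_\tau$ and $|\phi_\tau'|\le1$. For $\tau\le1$ it follows that

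$$
\phi_\tau''=(\phi_\tau')^2-1+\frac{g_\tau}{\delta_\tau}\le C\tau^{-1/2}e^{|x|-x^2/(2\tau)}.
$$

This tends to zero uniformly on $|x|\ge|\Gamma_{jj}|/2$. Since $s_j$ is binary, $\tilde s_j$ lies outside that region with probability at most $e^{-c/\varepsilon}$. There we use $\phi_{\tau_j}''\le1/\tau_j=O(1/\varepsilon)$.

The second derivative of the loss is thus eventually negative. ∎

### B.3 Proof of Proposition 3

We use two published results.

- Every square matrix with positive entries can be written as $(\alpha_j\beta_aP_{ja})$, with $\alpha_j,\beta_a>0$ and $P$ doubly stochastic (Sinkhorn, 1964).
- For independent binary $\xi_a$ and real $c_a$, $\big(\mathbb E|\sum_ac_a\xi_a|\big)^2\ge\frac12\sum_ac_a^2$ (Szarek, 1976).

For a probability vector $p$, put $\eta(p)=\min(1-\max_ap_a,\frac12)$. Let $H_2$ denote the binary entropy, in nats.

**Lemma 3 (Penalty for mixing).** *For all $\beta_a>0$,*

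$$
\log\det\sum_ap_a\beta_aK_a\ge\sum_ap_a\log\det(\beta_aK_a)+2\Delta\,\eta(p).
$$

*Proof.* Let $G(p)$ be the left side minus the sum on the right. It is concave in $p$ and zero at the vertices $e_a$ of the simplex. At each midpoint $(e_a+e_b)/2$ with $a\ne b$, it is at least $\Delta$.

If $\max_ap_a\le\frac12$, then $p$ is a convex combination of such midpoints, since they are the vertices of that region. If $p_1>\frac12$, then

$$
p=(2p_1-1)e_1+\sum_{a>1}2p_a\,\frac{e_1+e_a}2 .
$$

In both cases the midpoints carry total weight $2\eta(p)$. ∎

**Lemma 4 (Reward for mixing).** *Let the $X_a$ be independent and centered with finite variance. Put $S=\sum_a\sqrt{p_a}X_a$ and $\eta=\eta(p)$. There are $\theta_a>0$ with*

$$
\mathbb E\phi(S)\ge\sum_ap_a\,\mathbb E\phi(\theta_aX_a),\qquad-\sum_ap_a\log\theta_a^2\le R(\eta),
$$

*in each of the following cases:*

*(i) $\delta$ is admissible, the $X_a$ are symmetric, and $R(\eta)=H_2(\eta)$;*

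*(ii) $\delta=\delta_{\rm AV}$ and $R(\eta)=\eta\log20$.*

*Proof.* Assume that $p_1$ is the largest entry, that $\eta>0$, and that $\phi(0)=0$.

(i) Let $z$ be the conditional expectation of $|S|$ given all the $|X_a|$. Jensen's inequality gives $z^2\ge p_1X_1^2$, and Szarek's gives $z^2\ge\frac12\sum_ap_aX_a^2$. Averaging these with weights $1-2\eta$ and $2\eta$,

$$
z^2\ge\sum_ap_a\theta_a^2X_a^2,\qquad\theta_1^2=1-\eta,\quad\theta_a^2=\eta\ \ (a>1).
$$

Convexity gives $\mathbb E\phi(S)\ge\mathbb E\phi(z)$. The function $\phi(\sqrt x)$ is nondecreasing and concave, so $\phi(z)\ge\sum_ap_a\phi(\theta_aX_a)$. Finally $-\sum_ap_a\log\theta_a^2=H_2(\eta)$, whether or not $p_1>\frac12$.

(ii) If $p_1\le\frac12$, then (6) gives

$$
\mathbb E\phi(S)\ge\tfrac13\sum_ap_a\mathbb EX_a^2\ge\sum_ap_a\mathbb E\phi\big(\sqrt{2/5}\,X_a\big),
$$

and $\log\frac52<\frac12\log20$. If $p_1>\frac12$, we use $\phi''\ge\frac1{12}$:

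$$
\mathbb E\phi(S)\ge\mathbb E\phi(\sqrt{p_1}X_1)+\frac1{24}\sum_{a>1}p_a\mathbb EX_a^2\ge p_1\mathbb E\phi(X_1)+\sum_{a>1}p_a\mathbb E\phi\big(X_a/\sqrt{20}\big).
$$

The last step uses the concavity of $\phi(\sqrt x)$ and (6). Here $-\sum_ap_a\log\theta_a^2=\eta\log20$. ∎

**Step 1: a lower bound on $\ell$.** Let $\Delta_0$ be $\frac12\log20$, $\log2$ and $\frac12\log(2ek)$ in cases (a), (b) and (c) respectively. In each case $\Delta>\Delta_0\ge\log 2$. Define

$$
\Psi(B)=\log|B|^2-\max_\pi\sum_j\log B_{j\pi(j)}^2,
$$

where the maximum is over permutations. We claim that, for every invertible $B$,

$$
2(\ell(B)-\ell^*)\ge(\Delta-\Delta_0)\min\big(1,\Psi(B)_+\big). \tag{11}
$$

By continuity, we may assume that $B$ has no zero entry. Write $B_{ja}^2=\alpha_j\beta_aP_{ja}$ with $P$ doubly stochastic. Set $\eta_j=\eta(P_j)$ and $\Lambda=\sum_j\log\alpha_j+\sum_a\log\beta_a$.

The matrix with entries $B_{ja}/\sqrt{\alpha_j\beta_a}$ has unit rows, so Hadamard's inequality gives $\log|B|^2\le\Lambda$. The columns of $P$ sum to one, so Lemma 3 gives

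$$
\sum_j\log\det K(u_j(B))\ge(m-1)\Lambda+\sum_a\log\det K_a+2\Delta\sum_j\eta_j .
$$

Apply Lemma 4 to row $j$ with $X_a=\pm\sqrt{\alpha_j\beta_a}\,s_a$. Since $2\mathbb E\phi(\gamma s_a)\ge2J(s_a)+\log\gamma^2$ for every $\gamma\ne0$,

$$
2\sum_j\mathbb E\phi(B_j\cdot s)\ge2\sum_aJ(s_a)+\Lambda-\mathcal R,\qquad\mathcal R=\sum_jR(\eta_j). \tag{12}
$$

Adding the three bounds gives $2(\ell(B)-\ell^*)\ge2\Delta\sum_j\eta_j-\mathcal R$. We now check that (12) holds with some $\mathcal R\le2\Delta_0\sum_j\eta_j$, and that $2\sum_j\eta_j\ge\min(1,\Psi(B)_+)$. Together these prove (11).

*Suppose every $\eta_j<\frac12$.* The entries of $P$ above $\frac12$ then form a permutation $\pi$. Jensen's inequality gives $\mathbb E\phi(B_j\cdot s)\ge\mathbb E\phi(B_{j\pi(j)}s_{\pi(j)})$. Hence (12) also holds with

$$
\mathcal R=-\sum_j\log(1-\eta_j)\le2\log2\sum_j\eta_j\le2\Delta_0\sum_j\eta_j .
$$

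Moreover $\Psi(B)\le\Lambda-\sum_j\log B_{j\pi(j)}^2=-\sum_j\log(1-\eta_j)\le2\sum_j\eta_j$.

*Suppose some $\eta_j=\frac12$.* Then $2\sum_j\eta_j\ge1$, and it remains to bound $\mathcal R$.

- In case (a), Lemma 4(ii) gives $\mathcal R=2\Delta_0\sum_j\eta_j$.
- In case (b), every entry of $P$ is $\frac12$, so $\mathcal R=2\log2=2\Delta_0\sum_j\eta_j$.
- In case (c), the average $\bar\eta$ of the $\eta_j$ is at least $1/(2k)$. Therefore
$$\mathcal R\le kH_2(\bar\eta)\le k\bar\eta\log(e/\bar\eta)\le\log(2ek)\sum_j\eta_j .$$

**Step 2: near-minimizers of $\ell$.** Relabel the rows so that the identity attains the maximum in $\Psi(B)$. We have $\mathbb E\phi(B_j\cdot s)\ge J(s_j)+\log|B_{jj}|$, and so

$$
2(\ell(B)-\ell^*)\ge-m\Psi(B)+\sum_j\log\det\Big(I+\sum_{a\ne j}\frac{B_{ja}^2}{B_{jj}^2}K_j^{-1}K_a\Big). \tag{13}
$$

If $\ell(B)-\ell^*\to0$, then (11) gives $\Psi(B)_+\to0$. Then (13) forces $B_{ja}/B_{jj}\to0$ for all $a\ne j$.

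**Step 3: exact separation.** Suppose that there are non-separating global minimizers along a sequence $\varepsilon\to0$. In case (a), allow the source laws to vary along the sequence.

These minimizers have loss at most $\ell^*+o(1)$. By (7) and (11), $\ell(\bar B)-\ell^*\to0$ and the divergences in (7) tend to zero. By Step 2 and Lemma 1, (10) holds along a subsequence, after relabeling the rows.

Since $D\ge4\Delta>1$, Lemma 2 eventually applies. Deleting the off-diagonal entries preserves (H) and strictly lowers the loss. This contradicts global minimality. ∎

### B.4 Proof of Proposition 4

It suffices to find a matrix $B$ with $\ell(B)<\ell^*$. By Lemma 1(i), the minimum of $\mathcal L_\varepsilon$ is then at most $\ell(B)+o(1)$. By (7), a sequence of minimizers with a separating limit would have loss at least $\ell^*-o(1)$, which is impossible. In both constructions, we give the rows of $B$ their optimal scales.

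For the Laplace density, $J(U)=\log\mathbb E|U|$ up to an additive constant.

**(a)** Choose $\sigma_1/\sigma_2$ so that the minimum defining $\Delta_{12}$ is attained at $\rho=1$. Let $B$ rotate the first two coordinates by $\pi/4$ and fix the others. After scaling its rows,

$$
\ell(B)-\ell^*=\Delta_{12}-\Delta_\delta<0 .
$$

Since $\mathbb E|\xi+\xi'|=1$, the Laplace density has $\Delta_\delta=\log2$.

**(b)** Put $n=k-1$ and index the sources by $0,\dots,n$. Use the design (1) with $\nu_0=4/n$ and $\nu_1=\dots=\nu_n=1$. Since $k\ge147$, formula (2) gives $\Delta\ge r/9$. Define

$$
O=\begin{pmatrix}0&n^{-1/2}\mathbf 1^\top\\ n^{-1/2}\mathbf 1&I-\frac1n\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad B=O\operatorname{diag}\big(\tfrac{\sqrt n}2,1,\dots,1\big),\qquad P_{ja}=O_{ja}^2 .
$$

The matrix $O$ is orthogonal, so $|B|=\sqrt n/2$. Also $\det K_0=|B|^{-2(m-1)}\det K_1$. After scaling the rows,

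$$
\ell(B)-\ell^*=-\log\frac{\sqrt n}2+\frac12\sum_j\log\frac{\det K(u_j)}{\det K_1}+\sum_j\log\mathbb E|B_j\cdot s|, \tag{14}
$$

where $u^i_j=1+P_{ja}$ for $i\in G_a$.

*The first sum.* We have $\det K_1=2^r(m-r/2)$ and

$$
\sum_i\frac1{u^i_j}=m-r\sum_a\frac{P_{ja}}{1+P_{ja}}\le m-\frac r2 .
$$

On $[0,1]$, $\log(1+p)\le p\log2+\frac12p(1-p)$, because the difference is convex and vanishes at both ends. Hence

$$
\log\frac{\det K(u_j)}{\det K_1}\le\frac r2\Big(1-\sum_aP_{ja}^2\Big).
$$

The last factor is at most $1$ for $j=0$. For $j\ge1$ it is at most $1-(1-1/n)^4\le4/n$. The middle term of (14) is therefore at most $5r/4$.

*The second sum.* For $j=0$, $\mathbb E|B_0\cdot s|\le1$. For $j\ge1$,

$$
B_j\cdot s=\Big(1-\frac1n\Big)s_j+\frac{s_0}2-Y,\qquad Y=\frac1n\sum_{a\ne0,j}s_a,\qquad\mathbb EY^2\le\frac1n .
$$

Averaging first over $s_j$, and using $\max(1,\frac12+|y|)\le1+\frac12y^2$,

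$$
\mathbb E|B_j\cdot s|=\mathbb E\max\Big(1-\frac1n,\Big|\frac{s_0}2-Y\Big|\Big)\le1+\frac1{2n}.
$$

The last term of (14) is therefore at most $\frac12$.

Altogether,

$$
\ell(B)-\ell^*\le-\tfrac12\log n+\log2+\tfrac54r+\tfrac12 .
$$

This is negative when $n>4e\cdot e^{5r/2}$, which follows from $k\ge12e^{5r/2}$. ∎
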